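# All Local Cycle Bases of the Grid Have Comparable Relaxation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Streib and Streib associated with each cycle basis of a graph a Markov chain on even subgraphs, for sampling from the high-temperature expansion of the Ising model. They showed that a long cycle in the basis can make this chain slow. We ask whether the choice of basis still matters once all of its cycles are short.

We show that on the $d$-dimensional grid with free boundary it hardly does. Fix any temperature, the critical one included. If each basis element fits in a cube of side $r$, then the relaxation time is within a factor $e^{O(r^d)}$ of that of the chain using all 4-cycles, however large the grid is. Conversely, for every $L$ between a constant and the side length of the grid, some basis of cycles of length at most $L$ has relaxation time at least $ne^{\Omega(L^d)}$, where $n$ is the number of vertices. Together with known bounds for Glauber dynamics, this gives a threshold in two dimensions: all bases of cycles of length at most $L$ are rapidly mixing if and only if $L=O(\sqrt{\log n})$. On the torus, the comparison holds within each homology class after at most $\binom d2$ extra 4-cycles are allowed as moves.

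## 1 Introduction

The zero-field Ising partition function of a graph is, up to an explicit factor, a weighted count of its even subgraphs. This expansion underlies the approximation scheme of Jerrum and Sinclair [11]. Streib and Streib [18] proposed to sample even subgraphs by fixing a basis of the cycle space and repeatedly adding a random basis element. Their results are negative. For small edge weights, long bases are slow, fundamental bases of grids are slow, and every basis of the two-dimensional torus is slow. This leaves open the short bases of the ordinary grid. The faces of the planar grid form one such basis, and give Glauber dynamics, but there are exponentially many others.

There is good reason to suspect that some of them are slow. A basis has no redundancy, so a 4-cycle that is missing from it can be assembled in only one way. Even when all basis elements are short, this can take a constant fraction of the whole basis, and the intermediate subgraphs can have many edges. The usual comparison method [5], which simulates each move of one chain by a short sequence of moves of another, therefore does not apply directly.

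In this paper we show that the suspicion is unfounded. On the grid with free boundary, in every dimension and at every fixed temperature, all bases whose elements have bounded diameter have the same relaxation time up to a constant factor. We also determine how this factor grows with the diameter. In two dimensions, it follows that every basis of cycles of length $O(\sqrt{\log n})$ is rapidly mixing at every temperature, and that no larger order of length has this property.

The closest earlier work concerns spin systems with independent parity checks. Chleboun, Faggionato, Martinelli and Toninelli [4] studied correlation lengths in the square and triangular plaquette models. Recently Yin, Li, Placke and Khemani [20] proved that local stabilizer Hamiltonians in finite dimension without local redundancies mix fast at all positive temperatures; see also [19]. If our stationary distribution were a product measure, our comparison for fixed $r$ would be a result of that type, and we claim no novelty for that case. The distribution on even subgraphs, however, has a parity constraint at every vertex and undergoes a phase transition. Our comparison assumes no decay of correlations, and it applies even where the chains being compared slow down.

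Section 2 gives background, and Section 3 defines the chains and states the results. We prove the comparison in Section 4 and construct slow bases in Section 5. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 The Ising model

We identify a subgraph of $G=(V,E)$ with its edge set, and put $n=|V|$. Let $\mathcal E$ be the set of subgraphs in which all degrees are even. With $\lambda=\tanh\beta$, the Ising partition function at inverse temperature $\beta$ equals $2^n(\cosh\beta)^{|E|}\sum_{X\in\mathcal E}\lambda^{|X|}$. We wish to sample from $\pi(X)\propto\lambda^{|X|}$.

Throughout, $d\ge2$ and $\lambda\in(0,1)$ are fixed, and **all implied constants depend only on $d$ and $\lambda$**. The grid $G_d(s)$ has vertex set $\{0,\dots,s-1\}^d$, and the torus $G_d^p(s)$ has vertex set $\mathbb Z_s^d$. We assume $s\geq5$.

### 2.2 Cycle bases

We regard subsets of a finite set $A$ as vectors in $\mathbb F_2^A$, and write $+$ for symmetric difference. A *cycle basis* is a basis of the vector space $\mathcal E$. Its elements may be disconnected. By a *cycle* we always mean a simple cycle.

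An even subgraph has *range* at most $r$ if its edges lie in a cube $x+\{0,\dots,r\}^d$. A basis has range at most $r$ if all its elements do. A connected even subgraph with $L$ edges has range at most $L/2$.

The 4-cycles of the grid or torus are called *plaquettes*, and $\mathcal P$ is the set of all of them. Each edge lies in fewer than $2d$ plaquettes. The *position* of a plaquette is its lowest corner, and distances between plaquettes are $\ell_\infty$ distances between positions. For $z\subseteq\mathcal P$, let $\partial z\in\mathcal E$ be the sum of the plaquettes in $z$. The six faces of a unit 3-cube form an element of $\ker\partial$, which we call a *cube boundary*. We use two facts of cellular homology [9].

* **(H1)** In a box, every even subgraph is a sum of plaquettes of that box.
* **(H2)** On $G_d(s)$, the cube boundaries span $\ker\partial$. On $G_d^p(s)$, they span a subspace of codimension $\binom d2$ in $\ker\partial$.

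On the torus, the cosets in $\mathcal E$ of the span of $\mathcal P$ are called *homology classes*.

### 2.3 Markov chains

The *relaxation time* of a lazy reversible chain with transition matrix $P$ is
$$t_{\rm rel}=\max_{f}\frac{\operatorname{Var}_\pi f}{\frac12\sum_{X,Y}\pi(X)P(X,Y)(f(Y)-f(X))^2},\tag{2.1}$$
where $f$ ranges over nonconstant functions. The mixing time lies between $(t_{\rm rel}-1)\log2$ and $\lceil t_{\rm rel}\log(4/\min\pi)\rceil$ [12, Chapter 12]. For us $\log(1/\min\pi)=O(n)$. Hence a chain is *rapidly mixing*, meaning that its mixing time is polynomial in $n$, exactly when $t_{\rm rel}$ is polynomial in $n$.

The following theorem is needed only for Corollary 3.1. It is due to Martinelli, Olivieri and Schonmann [14, 15] for $\beta<\beta_c$, to Lubetzky and Sly [13] for $\beta=\beta_c$, and to Ganguly and Gheissari [7] for $\beta>\beta_c$.

**Theorem 2.1.** *For each fixed $\beta>0$, Glauber dynamics for the Ising model on a $k\times k$ square with plus boundary condition has mixing time polynomial in $k$.*

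## 3 Algorithm and Results

### 3.1 Cycle basis Markov chains

The chain of [18] makes sense for any set $\mathcal S$ of even subgraphs. Its state space $\Omega$ is a coset of the span of $\mathcal S$, and $\pi(X)\propto\lambda^{|X|}$ on $\Omega$.

> **Algorithm 1: one step of $\mathcal M(\mathcal S)$ from the state $X$.**
> Pick a uniformly random $B\in\mathcal S$.
> Replace $X$ by $X+B$ with probability $\frac12\min\{1,\pi(X+B)/\pi(X)\}$, and otherwise keep $X$.

We write $t_{\rm rel}(\mathcal S)$ for its relaxation time. Our reference chain is the *plaquette chain* $\mathcal M(\mathcal P)$. For $d\ge3$ the plaquettes are far from being linearly independent.

Define
$$D_f(B)=\mathbb E_\pi\big(f(X+B)-f(X)\big)^2,\qquad \gamma(\mathcal S)=\min_f\frac{\sum_{B\in\mathcal S}D_f(B)}{\operatorname{Var}_\pi f}.$$
If every element of $\mathcal S$ has at most $L$ edges, then (2.1) gives
$$\frac{4|\mathcal S|}{\gamma(\mathcal S)}\le t_{\rm rel}(\mathcal S)\le\lambda^{-L}\,\frac{4|\mathcal S|}{\gamma(\mathcal S)}.\tag{3.1}$$

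### 3.2 Our results

**Theorem 3.1.** *Let $\mathcal B$ be a cycle basis of $G_d(s)$ of range at most $r$. Then*
$$e^{-O(r^d)}\,t_{\rm rel}(\mathcal P)\le t_{\rm rel}(\mathcal B)\le e^{O(r^d)}\,t_{\rm rel}(\mathcal P).$$
*The same holds if $\Omega$ is the set of subgraphs with any prescribed set of odd-degree vertices.*

In particular, one basis of range $O((\log n)^{1/d})$ is rapidly mixing if and only if all of them are. The next theorem shows that the exponent $r^d$ has the right order. It also shows that range cannot be replaced by number of edges when disconnected elements are allowed.

**Theorem 3.2.** *There are constants $c,L_0>0$, depending on $d$ and $\lambda$, with the following properties.*

*(a) If $L_0\le L\le s$, then $G_d(s)$ has a basis $\mathcal B$ of cycles of length at most $L$ with $t_{\rm rel}(\mathcal B)\ge ne^{cL^d}$.*

*(b) If $s\ge L_0$, then $G_d(s)$ has a basis $\mathcal B$ of even subgraphs with at most $L_0$ edges each, with $t_{\rm rel}(\mathcal B)\ge e^{cn}$.*

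**Corollary 3.1.** *Fix $\lambda\in(0,1)$ and let $L=L(s)$. The bases of $G_2(s)$ that consist of cycles of length at most $L$ have mixing times bounded by a common polynomial in $s$ if and only if $L=O(\sqrt{\log s})$.*

On the torus, Streib and Streib suggested in [18, Section 6] that their bottleneck for short bases might be removed by allowing one more 4-cycle. We show that a bounded number of extra 4-cycles always brings a local basis level with the plaquette chain.

**Theorem 3.3.** *Let $\mathcal B$ be a cycle basis of $G^p_d(s)$, and let $\mathcal B_0$ consist of the elements that occur in the representation of some plaquette. Suppose that they have range at most $r\le s-2$. Then there is a set $\mathcal X$ of at most $\binom d2$ plaquettes such that, on each homology class, $t_{\rm rel}(\mathcal B_0\cup\mathcal X)$ is within a factor $e^{O(r^d)}$ of $t_{\rm rel}(\mathcal P)$.*

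Theorems 3.1 and 3.3 are comparisons. We do not prove that the plaquette chain is rapidly mixing for $d\ge3$ or on the torus, and we say nothing about moves between homology classes.

### 3.3 Techniques and consequences

Order the faces $q_1,\dots,q_N$ of $G_2(s)$ so that consecutive faces are adjacent. The 6-cycles $q_i+q_{i+1}$, together with $q_N$, form a basis in which the representation of $q_1$ uses every element. So representations need not be local.

They become local once a sparse random set of plaquettes may be added at no cost (Lemma 4.5). A version of the random-cluster coupling [6, 8] supplies such a set. We then run a bisection argument in the style of [3], but we bisect subspaces of cost-free moves, and never condition on the configuration outside a box. Each scale uses a fresh sprinkling of cost-free plaquettes. The final link to the plaquette chain adapts the proof of the detectability lemma [1, 2].

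For Theorem 3.2 we embed an invertible expander matrix in a cycle basis. That expansion creates bottlenecks is a known feature of expander codes [17]; see [16, 10].

## 4 Local cycle bases

In this section $G$ is the grid or the torus, and $\Omega\subseteq\mathbb F_2^E$ is any coset of the span of $\mathcal P$. Both comparison theorems come from the following statement.

**Proposition 4.1.** *Let $\mathcal A$ be a family of nonempty subsets of $\mathcal P$, each of diameter at most $r\ (r\ge1)$, that spans $\mathbb F_2^{\mathcal P}$. Then for all $f:\Omega\to\mathbb R$,*
$$\gamma(\mathcal P)\operatorname{Var}_\pi f\le e^{O(r^d)}\sum_{a\in\mathcal A}D_f(\partial a).$$

We fix such a family until Section 4.4. For $\Lambda\subseteq\mathcal P$, let $W(\Lambda)$ be the span of the members of $\mathcal A$ contained in $\Lambda$. At the smallest scale, a crude estimate will suffice.

**Lemma 4.1.** *If $z=a_1+\dots+a_j$ with all $a_i\subseteq\Lambda$, then $D_f(\partial z)\le j\lambda^{-4|\Lambda|}\sum_iD_f(\partial a_i)$.*

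*Proof.* Telescope along the partial sums and apply the Cauchy–Schwarz inequality. The boundary $Y$ of a partial sum has at most $4|\Lambda|$ edges, so $\pi(X)\le\lambda^{-4|\Lambda|}\pi(X+Y)$. ∎

### 4.1 Free plaquettes

Sample $X$ from $\pi$. Given $X$, choose independent labels $\xi_e$, uniform on $[0,1]$ if $e\in X$ and uniform on $[0,1/\lambda]$ if $e\notin X$. For $t\le1$, put
$$\omega_t=\{e:\xi_e\le t\},\qquad F_t=\{q\in\mathcal P:q\subseteq\omega_t\}.$$
The joint density of $(X,\xi)$ is proportional to $\lambda^{|X|}\lambda^{|E|-|X|}$, so it is constant on its support. Thus, given $\xi$, the subgraph $X$ is uniform among the members of $\Omega$ contained in $\omega_1$. In particular, its conditional law is invariant under adding $\partial z$ for any $z\subseteq F_1$.

For a subspace $K\subseteq\mathbb F_2^{\mathcal P}$, define
$$\Pi_Kf(X)=\frac1{|K|}\sum_{z\in K}f(X+\partial z),\qquad g_K(X)=\frac1{2|K|}\sum_{z\in K}\big(f(X+\partial z)-f(X)\big)^2.$$

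**Lemma 4.2.** *Fix $\xi$, and let $K,K_1,\dots,K_j$ be subspaces of $\mathbb F_2^{F_1}$ with $K\subseteq K_1+\dots+K_j$. Then*
$$\mathbb E[g_K\mid\xi]=\mathbb E[f\cdot(I-\Pi_K)f\mid\xi]\le\sum_i\mathbb E[g_{K_i}\mid\xi].$$

*Proof.* The equality follows by expanding the square and using invariance. For the conditional law of $X$, the operators $\Pi_K,\Pi_{K_1},\dots,\Pi_{K_j}$ are commuting orthogonal projections, and $\prod_i\Pi_{K_i}=\Pi_{K_1+\dots+K_j}$. Hence $I-\Pi_K\preceq I-\prod_i\Pi_{K_i}\preceq\sum_i(I-\Pi_{K_i})$. ∎

Raising $t$ creates new free plaquettes, whatever the current state is.

**Lemma 4.3.** *Let $t<t'\le1$. Given $(X,\omega_t)$, the set $F_{t'}$ stochastically dominates a random set containing each plaquette independently with probability $(\lambda(t'-t)/2d)^4$.*

*Proof.* Put $\epsilon=\lambda(t'-t)$. Given $(X,\omega_t)$, the edges belong to $\omega_{t'}$ independently, each with probability at least $\epsilon$. Toss an independent coin with success probability $\epsilon/2d$ for every pair $(e,q)$ with $e\in q\in\mathcal P$. The set of edges having a successful coin is dominated by $\omega_{t'}$. The plaquettes whose four coins all succeed lie in that set, and they occur independently. ∎

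Next we show that randomizing all free plaquettes at once is at least as effective as the plaquette chain, up to a constant.

**Lemma 4.4.** *Let $\frac12\le t\le1$ and $K=\mathbb F_2^{F_t}$. Then $\gamma(\mathcal P)\operatorname{Var}_\pi f\le256\,d\lambda^{-4}\,\mathbb E\,g_K$ for all $f$.*

*Proof.* We work in $L^2$ of the pair $(X,\xi)$. There $\Pi=\Pi_K$ and $R=\mathbb E[\,\cdot\mid X]$ are orthogonal projections, and $\mathbb E g_K=\langle f,(I-\Pi)f\rangle$. Let $\delta$ be the minimum of this form over functions of $X$ with mean $0$ and variance $1$. We must show that $\gamma(\mathcal P)\le256d\lambda^{-4}\delta$.

The indicator of $e\in X$, for a fixed edge $e$, has variance at least $\lambda^4/4$, as one sees by adding a plaquette through $e$. Using it as a test function gives $\gamma(\mathcal P)\le8d\lambda^{-4}$. So we may assume $\delta\le\frac12$.

A minimizer $f$ satisfies $R\Pi f=(1-\delta)f$. Put $u=\Pi f$ and $\bar u=Ru=(1-\delta)f$. Then $\|u\|^2=1-\delta$, and so
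$$\|u-\bar u\|^2=\|u\|^2-\|\bar u\|^2=\delta(1-\delta).$$

For a plaquette $q$, let $\Pi_q$ be the orthogonal projection that averages over $X$ and $X+q$ when $q\in F_t$, and does nothing otherwise. Let $R_q$ be conditional expectation given $X$ and the four labels on $q$. We have $\Pi_qu=u$. Adding $q$ to $X$ does not change the conditional law of the labels outside $q$, so also $\Pi_qR_qu=R_qu$. Since $\Pr(q\in F_t\mid X)\ge(\lambda/2)^4$, it follows that
$$\frac{\lambda^4}{64}D_{\bar u}(q)\le\|(I-\Pi_q)\bar u\|^2=\|(I-\Pi_q)(\bar u-R_qu)\|^2\le\|R_qu-\bar u\|^2.$$

Given $X$, the labels are independent. Let $u=\sum_{S\subseteq E}u_S$ be the corresponding orthogonal (Hoeffding) decomposition. Then $u_\emptyset=\bar u$ and $R_qu=\sum_{S\subseteq q}u_S$. A nonempty $S$ lies in at most $2d$ plaquettes, so $\sum_q\|R_qu-\bar u\|^2\le2d\|u-\bar u\|^2$. Altogether,
$$\gamma(\mathcal P)(1-\delta)^2\le\sum_qD_{\bar u}(q)\le128\,d\lambda^{-4}\delta(1-\delta),$$
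and the claim follows because $\delta\le\frac12$. ∎

### 4.2 Free plaquettes make representations local

For $Q\subseteq\mathcal P$, let $Q^{+w}$ be the set of plaquettes within distance $w$ of $Q$. Given $F\subseteq\mathcal P$ and an integer $h\ge1$, we call $Q$ *$h$-resolved by $F$* if
$$\mathbb F_2^Q\subseteq W(Q^{+hr})+\mathbb F_2^F.$$
This property is increasing in $F$.

**Lemma 4.5.** *If $F$ contains each plaquette independently with probability $p\in(0,1)$, then $Q$ is $h$-resolved by $F$ with probability at least*
$$\exp\big(-|Q^{+hr}|\,(1-p)^{h-1}\log(1/p)\big).$$

*Proof.* Put $Q_j=Q^{+jr}$, $S_j=Q_j\setminus Q_{j-1}$ and $W=W(Q_h)$. We first claim that
$$\mathbb F_2^{Q_j}\subseteq W+\mathbb F_2^{S_j}\qquad(1\le j\le h).\tag{4.1}$$
Let $q\in Q_{j-1}$, and write $\{q\}$ as a sum of members of $\mathcal A$. Let $w$ be the sum of those terms that meet $Q_{j-1}$. These terms lie in $Q_j$, so $w\in W$ and $\{q\}+w\subseteq Q_j$. Also, $\{q\}+w$ is the sum of the remaining terms, so it avoids $Q_{j-1}$. This proves (4.1).

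Now reveal $F$ one shell at a time, from the outside in. Let
$$U_j=W+\mathbb F_2^{F\cap(Q_h\setminus Q_j)},\qquad\rho_j=\dim\big((\mathbb F_2^{Q_j}+U_j)/U_j\big).$$
By (4.1), for $j\ge1$ some set $I_j\subseteq S_j$ of $\rho_j$ plaquettes is a basis of this quotient. We choose $I_j$ as a function of $F\setminus Q_j$, so that it is independent of $F\cap S_j$.

Passing from $U_j$ to $U_{j-1}$ sends the plaquettes of $I_j\cap F$ to zero. Hence $\rho_{j-1}\le|I_j\setminus F|$, and $\mathbb E\rho_{j-1}\le(1-p)\mathbb E\rho_j$. This gives $\mathbb E\rho_1\le(1-p)^{h-1}|Q_h|$. By Jensen's inequality,
$$\Pr(\rho_0=0)\ge\Pr(I_1\subseteq F)=\mathbb E\,p^{\rho_1}\ge p^{\mathbb E\rho_1}.$$
If $\rho_0=0$, then $Q$ is $h$-resolved. ∎

### 4.3 The recursion

For $k\ge0$, define
$$t_k=\frac12+\frac1{2(k+1)},\qquad h_k=\lceil(3/2)^k\rceil,\qquad\ell_0=25,\quad\ell_k=2\ell_{k-1}-4(h_k+2).$$
Since $4\sum_{k\ge1}(h_k+2)2^{-k}\le24$, we have $2^k\le\ell_k\le25\cdot2^k$.

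Let $x$ range over $\mathbb Z^d$ for the grid, and over $\mathbb Z_s^d$ for the torus. Let $\Lambda_k(x)$ be the set of plaquettes with position in $x+\{0,\dots,r\ell_k-1\}^d$, read modulo $s$ on the torus. Put
$$K_k(x)=W(\Lambda_k(x))\cap\mathbb F_2^{F_{t_k}},\qquad\Sigma_k=\sum_x\mathbb E\,g_{K_k(x)}.$$

**Lemma 4.6.** *There are numbers $\theta_k\in(0,1]$ with $\prod_{k\ge1}\theta_k\ge e^{-O(r^d)}$ such that $\theta_k\Sigma_k\le2^d\Sigma_{k-1}$ for all $k\ge1$.*

*Proof.* Fix $k$ and $x$, and write $\Lambda=\Lambda_k(x)$ and $F=F_{t_{k-1}}$. Divide the cube defining $\Lambda$ into $2^d$ subcubes of half the side. Enlarging each by $(h_k+2)r$ in all directions gives cubes of side $r\ell_{k-1}$. These define sets $\Lambda_{k-1}(x+y_i)$, $1\le i\le2^d$, where the shifts $y_i$ do not depend on $x$.

Also divide the cube into $\ell_k^d$ cubes of side $r$, and call the corresponding sets of plaquettes *blocks*. Let $\mathcal G$ be the event that every block is $h_k$-resolved by $F$. It depends only on $\xi$.

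We claim that on $\mathcal G$,
$$K_k(x)\subseteq\sum_{i=1}^{2^d}K_{k-1}(x+y_i).\tag{4.2}$$
For each $q\in\Lambda$, take a block $Q$ containing it, and choose $w_q\in W(Q^{+h_kr})$ with $\{q\}+w_q\subseteq F$. Choose $w_q=0$ when $q\in F$. The linear map
$$\phi:\mathbb F_2^\Lambda\to\mathbb F_2^F,\qquad\phi(z)=z+\sum_{q\in z}w_q,$$
fixes every subset of $F\cap\Lambda$.

Suppose that $a\in\mathcal A$ is contained in $\Lambda$ and meets the $i$th subcube. The blocks used for its plaquettes lie within distance $2r$ of that subcube. So $a$ and all the $w_q$ with $q\in a$ belong to $W(\Lambda_{k-1}(x+y_i))$, and therefore $\phi(a)\in K_{k-1}(x+y_i)$. Any $z\in K_k(x)$ is a sum of such sets $a$, and $z\subseteq F_{t_k}\subseteq F$. Thus $z=\phi(z)$ is a sum of the corresponding $\phi(a)$, which proves (4.2).

Next we bound the probability of $\mathcal G$. Put $p_k=\big(\lambda/(4dk(k+1))\big)^4$. Lemmas 4.3 and 4.5, together with Harris's inequality for increasing events, give $\Pr(\mathcal G\mid X,\omega_{t_k})\ge\theta_k$, where
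$$\log\frac1{\theta_k}=r^d\binom d2\ell_k^d\,(2h_k+1)^d\,(1-p_k)^{h_k-1}\log\frac1{p_k}.$$
Here $p_k$ decays polynomially in $k$, while $h_k$ and $\ell_k$ grow exponentially. So $\sum_k\log(1/\theta_k)=O(r^d)$.

Finally, $g_{K_k(x)}(X)$ is a function of $(X,\omega_{t_k})$. Therefore
$$\theta_k\,\mathbb E\,g_{K_k(x)}\le\mathbb E\big[\mathbf 1_{\mathcal G}\,g_{K_k(x)}\big]\le\sum_{i=1}^{2^d}\mathbb E\,g_{K_{k-1}(x+y_i)},$$
where the second step conditions on $\xi$ and uses (4.2) and Lemma 4.2. Summing over $x$ completes the proof. ∎

*Proof of Proposition 4.1.* Each $\Lambda=\Lambda_0(x)$ has $O(r^d)$ plaquettes. The space $W(\Lambda)$ has at most $2^{|\Lambda|}$ elements, each a sum of at most $|\Lambda|$ distinct members of $\mathcal A$ contained in $\Lambda$. By Lemma 4.1,
$$\mathbb E\,g_{K_0(x)}\le\sum_{z\in W(\Lambda)}D_f(\partial z)\le e^{O(r^d)}\sum_{a\in\mathcal A,\ a\subseteq\Lambda}D_f(\partial a).$$
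Each $a$ lies in at most $(25r)^d$ of the sets $\Lambda_0(x)$. Hence $\Sigma_0\le e^{O(r^d)}\sum_aD_f(\partial a)$.

Choose $k$ with $2s\le2^k<4s$. At least $s^d$ values of $x$ have $\Lambda_k(x)=\mathcal P$. For these, $K_k(x)$ equals $K=\mathbb F_2^{F_{t_k}}$, because $\mathcal A$ spans. Lemma 4.6 now gives
$$s^d\,\mathbb E\,g_K\le\Sigma_k\le(4s)^de^{O(r^d)}\Sigma_0.$$
The proposition follows from Lemma 4.4. ∎

### 4.4 From fillings to cycle bases

*Proof of Theorem 3.1.* By (H1), each $B\in\mathcal B$ equals $\partial a_B$ for some set $a_B$ of plaquettes of diameter at most $r$. Let $\mathcal A$ consist of these *fillings* and all cube boundaries.

The span of $\mathcal A$ is mapped onto $\mathcal E$ by $\partial$, and it contains $\ker\partial$ by (H2). So it is all of $\mathbb F_2^{\mathcal P}$. Cube boundaries contribute nothing to the sum in Proposition 4.1, and we obtain $\gamma(\mathcal P)\le e^{O(r^d)}\gamma(\mathcal B)$.

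In the other direction, Lemma 4.1 gives $D_f(B)\le e^{O(r^d)}\sum_{q\in a_B}D_f(q)$. A plaquette lies in at most $2^{O(r^d)}$ sets of diameter at most $r$. Hence $\gamma(\mathcal B)\le e^{O(r^d)}\gamma(\mathcal P)$.

Both $|\mathcal B|$ and $|\mathcal P|$ are $\Theta(n)$, and each element of $\mathcal B$ has $O(r^d)$ edges. Thus (3.1) completes the proof. The argument applies to any coset $\Omega$ of $\mathcal E$. ∎

*Proof of Theorem 3.3.* Since $r\le s-2$, each element of $\mathcal B_0$ lies in a box, and so has a filling of diameter at most $r$. Consequently $\mathcal B_0$ and $\mathcal P$ have the same span.

Let $U$ be the span of the fillings and the cube boundaries. Then $U+\ker\partial=\mathbb F_2^{\mathcal P}$, so $U$ has codimension at most $\binom d2$ by (H2). Choose a set $\mathcal X$ of at most $\binom d2$ single plaquettes that, together with $U$, span $\mathbb F_2^{\mathcal P}$. Add them to the family $\mathcal A$ and repeat the previous proof, with $\Omega$ a homology class. ∎

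## 5 Slow bases of short cycles

We now work on $G_d(s)$ with $\Omega=\mathcal E$. We mark some edges and build a basis that acts on them through an expander matrix. Fix an integer $\kappa\ge64$ so large that
$$64e^2\kappa\,\lambda^{\kappa/2-1}\le1.\tag{5.1}$$
For a binary vector $x$, let $|x|$ be its number of ones.

### 5.1 A bottleneck on the marked edges

**Lemma 5.1.** *For every $N$ there is an invertible $N\times N$ matrix $M$ over $\mathbb F_2$, with at most $\kappa+1$ ones in each column, such that $|Mx|\ge(\kappa/2-1)|x|$ whenever $|x|\le N/(32\kappa)$.*

*Proof.* Let each column of a matrix $A$ be the sum of $\kappa$ independent, uniformly random unit vectors. For a given set of $j\le N/(32\kappa)$ columns, reveal the $\kappa j$ choices in order. Each repeats an earlier choice with conditional probability at most $\kappa j/N$. The probability that some such set of columns has more than $\kappa j/4$ repeats is at most
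$$\sum_{1\le j\le N/(32\kappa)}\binom Nj2^{\kappa j}\Big(\frac{\kappa j}N\Big)^{\kappa j/4}\le\sum_{j\ge1}\big(16e\kappa\,2^{1-\kappa/4}\big)^j<1.$$
With at most $\kappa j/4$ repeats, at least $\kappa j/2$ rows are chosen exactly once. So some $A$ satisfies $|Ax|\ge\kappa|x|/2$ for all $|x|\le N/(32\kappa)$.

The polynomial $\det(A+\operatorname{diag}(y))$ is multilinear in $y$, and the coefficient of $y_1\cdots y_N$ is $1$. It is therefore nonzero at some $y\in\mathbb F_2^N$. Take $M=A+\operatorname{diag}(y)$. ∎

Let $E^*$ be a set of $N\ge64\kappa$ *marked* edges, no two in a common plaquette. Identify the subsets of $E^*$ with $\mathbb F_2^N$.

**Lemma 5.2.** *Let $B_1,\dots,B_N$ be even subgraphs such that $B_i\cap E^*$ is the $i$th column of $M$. They can be extended by 4-cycles and 6-cycles to a cycle basis $\mathcal B$ with $t_{\rm rel}(\mathcal B)\ge n\,e^{\Omega(N)}$, provided $N$ exceeds a suitable constant.*

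*Proof.* Write an even subgraph avoiding $E^*$ as a sum of plaquettes. Each marked edge lies in an even number of the terms, and we may pair these terms up. So the even subgraphs avoiding $E^*$ are spanned by 4-cycles and 6-cycles that avoid $E^*$. Choose a basis of this subspace from among those cycles and adjoin $B_1,\dots,B_N$. Since $M$ is invertible, the result is a cycle basis $\mathcal B$.

Put $x(X)=M^{-1}(X\cap E^*)$. Adding $B_i$ flips the $i$th coordinate of $x(X)$, and the other moves leave $x(X)$ unchanged.

Let $\pi_0=\pi(X\cap E^*=\emptyset)$. We claim that for every $T\subseteq E^*$,
$$\pi(X\cap E^*=T)\le\lambda^{|T|}\pi_0.\tag{5.2}$$
Let $O$ be the set of odd-degree vertices of $T$. The total weight of the subgraphs of $G-E^*$ whose set of odd-degree vertices is $O$ equals
$$2^{-n}\sum_{\sigma\in\{\pm1\}^V}\ \prod_{v\in O}\sigma_v\prod_{vw\in E\setminus E^*}(1+\lambda\sigma_v\sigma_w).$$
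The last product is positive, so this expression is largest when $O=\emptyset$. This proves (5.2).

Let $k=\lfloor N/(32\kappa)\rfloor$ and $S=\{X:|x(X)|\le k\}$. The chain can leave $S$ only from a state with $|x(X)|=k$. By Lemma 5.1, (5.2) and (5.1),
$$\pi(|x(X)|=k)\le\binom Nk\lambda^{(\kappa/2-1)k}\pi_0\le\big(64e\kappa\lambda^{\kappa/2-1}\big)^k\pi_0\le e^{-k}\pi_0.$$

Both sides of this cut are much heavier. Clearly $\pi(S)\ge\pi_0$. If $X$ contains exactly one marked edge, then $X\notin S$ by Lemma 5.1. Adding a fixed plaquette through a marked edge to the subgraphs avoiding $E^*$ therefore shows that $\pi(\mathcal E\setminus S)\ge\lambda^4\pi_0$.

One of the moves $B_i$ is proposed with probability $N/|\mathcal B|$. Taking $f=\mathbf 1_S$ in (2.1), we get
$$t_{\rm rel}(\mathcal B)\ge\frac{\pi(S)\,\pi(\mathcal E\setminus S)}{e^{-k}\pi_0\,N/|\mathcal B|}\ge\frac{\lambda^4|\mathcal B|\,e^k}{2N}.$$
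Since $|\mathcal B|=\Theta(n)$ and $k=\Theta(N)$, the lemma follows. ∎

### 5.2 Routing the cycles

Let $b\ge4$ be even, and let $H$ be the grid on $\{0,\dots,b\}^d$. Let $Y$ be the set of its vertices whose coordinates are all even and lie in $[2,b-2]$. Write $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors.

**Lemma 5.3.** *For every nonempty $T\subseteq Y$, there is a cycle of length $O(|T|\,b)$ in $H$ that contains the edge $\{y,y+\mathbf e_d\}$ for each $y\in T$.*

*Proof.* List the points of $T$, together with $2\mathbf e_d$ and $b\mathbf e_1+2\mathbf e_d$, in lexicographic order. The two added points come first and last.

Join each point $y$ to its successor $y'$ as follows. Let $i$ be the first coordinate in which they differ, so that $y'_i\ge y_i+2$. First step to $y+\mathbf e_d$. If $i=d$, continue straight to $y'$. If $i<d$, take one step in direction $\mathbf e_i$, then follow a shortest path until the coordinates after the $i$th agree with those of $y'$, and then go straight to $y'$.

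This path has length $O(b)$, and its interior vertices lie strictly between $y$ and $y'$ in lexicographic order. So the concatenation of these paths is a simple path. Its last coordinate is always at least $2$. Close it by going straight down to $b\mathbf e_1$, along the first axis to $0$, and straight up to $2\mathbf e_d$. ∎

*Proof of Theorem 3.2.* Suppose $3b\le s-1$. Embed $H$ in $G_d(s)$ by $y\mapsto3y$, subdividing each edge into three. For $y\in Y$, let $q_y$ be the plaquette that contains the edge $\{3y+\mathbf e_d,\,3y+2\mathbf e_d\}$ and its translate by $\mathbf e_1$. Mark that translate.

There are $N=(b/2-1)^d$ marked edges. They are pairwise vertex-disjoint, and no plaquette contains two of them. Their endpoints have two coordinates not divisible by $3$, so they avoid the embedded copy of $H$. Let $T_i\subseteq Y$ be the set given by the $i$th column of $M$. It satisfies $1\le|T_i|\le\kappa+1$.

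For (a), take the cycle of Lemma 5.3 for $T_i$, embed it, and add the plaquettes $q_y$ for $y\in T_i$. Each addition replaces one edge by a three-edge detour through new vertices. The result is a cycle $B_i$ that meets $E^*$ in exactly the required set. Its length is at most $C_1b$ for a constant $C_1\ge6$. Let $b$ be the largest even integer with $C_1b\le L$. Then $3b\le s-1$ and $N=\Theta(L^d)$, and Lemma 5.2 applies once $L_0$ is large enough.

For (b), let $b$ be the largest even integer with $3b\le s-1$, and put $B_i=\sum_{y\in T_i}q_y$. Each $B_i$ has at most $4(\kappa+1)$ edges, and $N=\Theta(n)$. Again Lemma 5.2 applies. ∎

*Proof of Corollary 3.1.* The even subgraphs of $G_2(s)$ are the contours of spin configurations on its faces, with spin plus on the outer face. Under this bijection, $\pi$ is the Ising measure with plus boundary condition at the inverse temperature $\beta^*$ given by $e^{-2\beta^*}=\lambda$. The chain $\mathcal M(\mathcal P)$ is the single-site Metropolis chain, whose flip probabilities are within constant factors of the heat-bath ones. So $t_{\rm rel}(\mathcal P)$ is polynomial in $s$ by Theorem 2.1.

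If $L=O(\sqrt{\log s})$, then Theorem 3.1 with $r\le L/2$ loses only a polynomial factor. Otherwise, Theorem 3.2(a), applied with $\min(L,s)$, gives superpolynomial relaxation times along a sequence of values of $s$. ∎

## 6 Conclusions and Future Work

On the grid with free boundary, neither linear independence nor the particular choice of local cycles affects the order of the relaxation time at a fixed temperature. An improvement by more than a constant factor must come from moves of unbounded range. On the torus, within a homology class, the only further obstruction is the second homology in (H2), and at most $\binom d2$ extra moves remove it.

Several questions remain. Our constants deteriorate quickly as $\lambda\to0$, and we do not know the worst dependence on $\lambda$ among bases of a fixed range. We compare mixing times only up to an additional factor $O(n)$; a comparison of log-Sobolev constants would sharpen this. Finally, the slow bases of Section 5 were designed to be slow. It would be interesting to know whether a random basis of cycles of length at most $L$ has the same threshold.

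## References

[1] D. Aharonov, I. Arad, Z. Landau, and U. Vazirani. The detectability lemma and quantum gap amplification. In *Proc. STOC*, 2009.

[2] A. Anshu, I. Arad, and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. *Physical Review B*, 93:205142, 2016.

[3] L. Bertini, N. Cancrini, and F. Cesi. The spectral gap for a Glauber-type dynamics in a continuous gas. *Ann. Inst. H. Poincaré Probab. Statist.*, 38:91–108, 2002.

[4] P. Chleboun, A. Faggionato, F. Martinelli, and C. Toninelli. Mixing length scales of low temperature spin plaquettes models. arXiv:1707.03036, 2017.

[5] P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Annals of Applied Probability*, 3:696–730, 1993.

[6] R. G. Edwards and A. D. Sokal. Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Physical Review D*, 38:2009–2012, 1988.

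[7] S. Ganguly and R. Gheissari. Polynomial mixing for 2D Ising with plus boundary conditions. arXiv:2611.31180, 2026.

[8] G. Grimmett and S. Janson. Random even graphs. *Electronic Journal of Combinatorics*, 16:R46, 2009.

[9] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[10] Y. Hong, J. Guo, and A. Lucas. Quantum memory at nonzero temperature in a thermodynamically trivial system. arXiv:2403.10599, 2024.

[11] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22:1087–1116, 1993.

[12] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[13] E. Lubetzky and A. Sly. Critical Ising on the square lattice mixes in polynomial time. *Communications in Mathematical Physics*, 313:815–836, 2012.

[14] F. Martinelli and E. Olivieri. Approach to equilibrium of Glauber dynamics in the one phase region, I and II. *Communications in Mathematical Physics*, 161:447–514, 1994.

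[15] F. Martinelli, E. Olivieri, and R. H. Schonmann. For 2-D lattice spin systems weak mixing implies strong mixing. *Communications in Mathematical Physics*, 165:33–47, 1994.

[16] A. Montanari and G. Semerjian. On the dynamics of the glass transition on Bethe lattices. *Journal of Statistical Physics*, 124:103–189, 2006.

[17] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722, 1996.

[18] A. P. Streib and N. Streib. Cycle basis Markov chains for the Ising model. In *Proc. ANALCO*, 2017.

[19] C. Yin and V. Khemani. Fast mixing and thermal phases from strong decay of correlations. arXiv:2611.17433, 2026.

[20] C. Yin, Y. Li, B. Placke, and V. Khemani. Local redundancies are necessary for long-lived memories in finite spatial dimensions. arXiv:2611.29689, 2026.
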